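\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.7cm]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb,hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\boldsymbol\Delta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Confidence Sets for Rating Systems without the Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rating systems compare thousands of items, and conclusions drawn from their confidence intervals are usually protected by a union bound over the items. We show that for mutually exclusive conclusions no correction for the number of items is needed, however the intervals are constructed. Apart from validity, the only requirement is that each interval contain the estimates obtained by adding one more rating to the sample. For means and quantiles of independently rated items, uncorrected equal-tailed $95\%$ intervals certify a wrong ranking with probability at most $0.055$, for all sample sizes, all rating distributions and any number of items. The principle extends to every functional, every confidence region in the simplex, and every family of mutually exclusive claims built from conditions on boundedly many items at a time, with a constant that depends on the number of stars. The proofs rest on new relative forms of the inequalities of Sanov and Csisz\'ar: a confidence region is much less likely to lie inside a wrong set than to touch it, however remote that set is.
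\end{abstract}

\section{Introduction}\label{sec:intro}

Ratings are collected in order to compare items. A common procedure is to compute a confidence interval for each item and to accept the conclusions that hold wherever the true values lie in their intervals. Nowak and T\'anczos \cite{NT} used the inequalities of Sanov and Csisz\'ar to shorten the interval for a single item. With $m$ items, however, each interval is normally computed at level $1-\delta/m$. For large $m$ this can cost as many samples as a better interval saves.

This paper shows that the factor $m$ can be dropped for a broad class of conclusions, including the identity of the best item, the top set and the ranking. What has to be paid for is the number of conclusions that can be true together. No special interval is needed. The property follows from validity over the whole simplex, together with a mild condition that the standard constructions satisfy.

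Our approach is to compare two probabilities for a single item: that its confidence region lies inside a set $E$ which misses the true distribution, and that the region touches $E$. Both may be exponentially small. We prove that the first is always at most a constant times $\delta$ times the second. As with the classical inequalities, the constant depends on the alphabet size for general $E$ and does not for convex $E$. With many items, the ``touching'' events turn out to be disjoint, so their probabilities sum to at most one.

\subsection{Motivating Examples}

A caption contest has about $m=5000$ entries \cite{TNM}. Suppose we report the leader if its interval lies above all the others, then the runner-up if its interval lies above all the remaining ones, and so on until the first overlap. For an error probability of $0.05$, the union bound calls for Bernoulli-KL intervals with threshold $\log(2m/0.05)\approx 12.2$. Theorem~\ref{thm:main} shows that $\log 43\approx 3.8$ is enough. Intervals of a given width then take less than a third as many ratings.

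As a second example, a retailer may want to order products by the variance of their ratings, find a product that stochastically dominates the rest, or determine exactly which pairs of products have similar rating distributions. These questions involve nonlinear functionals or whole histograms. They too can be answered from per-item confidence regions, such as the Sanov ball or the confidence polytope of \cite{NT}, at a level that does not depend on the number of products.

\subsection{Related Work}

The single-item problem has advanced considerably since \cite{NT}. There are regions of minimum average volume \cite{MTN} and betting intervals \cite{WR}, and Gaffke's interval is now known to be valid \cite{VT} and first-order efficient \cite{Ming}. Our results concern the use of such intervals and do not depend on which one is chosen.

That a winner can be verified without a multiplicity correction was discovered by Gutmann and Maymin \cite{GM} for location families with monotone likelihood ratio. Hung and Fithian \cite{HF} treated winners and leading ranks in exponential families with Schur-concave carrier. Gaussian observations with known unequal variances or known covariance are covered in \cite{GFH,SoodRank}. These results are about particular pairwise tests in parametric models, where such tests are more powerful than a comparison of intervals. Other methods adapt the correction to the number of close competitors using a known noise law or tail bound \cite{ZF}, or avoid it asymptotically by splitting the sample \cite{KR}. Best-arm algorithms based on interval separation, such as \cite{SJR,TNM}, charge the leader a factor of order $m$; see \cite{deHeide} for a discussion of this factor.

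Our single-item inequalities resemble the uniform validity \cite{ZSS} and selective dominance \cite{SoodP} of $p$-values. Those properties are verified for particular tests, chiefly through monotone likelihood ratios. To our knowledge it was not known that a property of this kind holds automatically, for arbitrary confidence procedures and arbitrary sets. For the winner, the passage from one item to many is close to the conditioning argument of \cite{GM}. Its extension to general families of claims appears to be new.

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:results} presents the two inequalities and their consequences for many items. Section~\ref{sec:samples} compares sample sizes, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Problem setup}\label{sec:setup}

Let $\cS_k$ be the closed probability simplex on $[k]=\{1,\dots,k\}$. A sample consists of $n\geq1$ i.i.d.\ ratings $X_1,\dots,X_n$ with empirical distribution $\hat P_n$. We write $Q^n$ for probability when the ratings have distribution $Q$. Procedures may also use an independent random seed with finitely many values. Thus sample spaces are finite, and $Q\mapsto Q^n(A)$ is continuous for every event $A$.

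Let $\cF:\cS_k\to\Theta$ be any map. It may be a mean, a quantile, a variance or the identity. A data-dependent set $\C\subseteq\Theta$ is a confidence set with error $\delta$ if $Q^n(\cF(Q)\notin\C)\leq\delta$ for all $Q\in\cS_k$. An interval $[L,U]$ is \emph{equal-tailed} with error $\delta$ if $Q^n(L>\cF(Q))$ and $Q^n(U<\cF(Q))$ are both at most $\delta/2$ for all $Q$.

The distributions obtained by adding one more rating to the sample span the small simplex
\[
S=\left\{\frac{n\hat P_n+R}{n+1}:\ R\in\cS_k\right\}.
\]
We call $\C$ \emph{anchored} if it always contains $\cF(S)$. Any confidence set can be anchored by enlarging it, and the standard ones already are. Indeed, every $Q\in S$ has $\KL(\hat P_n,Q)\leq\log(1+1/n)<1/n$. So $S$ lies in any KL-based region whose thresholds are at least $1/n$. At the usual levels this covers the Bernoulli-KL interval and all the regions of \cite{NT}. The Hoeffding and empirical Bernstein intervals for ratings in $[0,1]$ are anchored because their half-widths exceed $1/(n+1)$.

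Now let there be $m$ items with independent samples of fixed sizes $n_i$ from distributions $P_i$. Put $\theta_i=\cF(P_i)$ and $\theta=(\theta_1,\dots,\theta_m)$. Let $\C_i$ be a confidence set computed from the sample of item $i$. Different items may use different methods.

A \emph{claim} is a set $H\subseteq\Theta^m$. It is \emph{false} if $\theta\notin H$, and \emph{certified} if $\C_1\times\dots\times\C_m\subseteq H$. We use two measures of complexity.
\begin{itemize}
\item A claim has \emph{order} $d$ if it is a conjunction of any number of conditions, each involving at most $d$ items. For real $\theta_i$, a \emph{comparison} is a condition of the form $\theta_a-\theta_b>\gamma$, $\theta_a>\gamma$ or $\theta_b<\gamma$.
\item A family of claims has \emph{width} $r$ if no point of $\Theta^m$ lies in $r+1$ claims of which none contains another. In particular, a family whose members are pairwise disjoint or nested has width $1$.
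\end{itemize}
Each of the following families has width $1$ and consists of conjunctions of comparisons:
\begin{itemize}
\item ``item $i$ is strictly the best and $\theta_i>\gamma$'', over all $i$ and $\gamma$;
\item ``the $s$ best items form the set $T$'', over all $T$ of a fixed size $s$;
\item ``the $s$ best items are $i_1,\dots,i_s$, in this order'', over all $s$ and all lists.
\end{itemize}
The three questions of the retailer in Section~\ref{sec:intro} give families of order $2$ and width $1$.

\subsection{Contributions}\label{sec:contributions}

Our main result, Theorem~\ref{thm:main}, replaces the factor $m$ of the union bound by $dr$, up to a constant. The constant is $1+O(\delta)$ for means and quantiles, and depends only on $k$ in general.

This does not follow from the partitioning principle \cite{FS}, which concerns disjoint \emph{null} hypotheses. Here the conclusions are disjoint, and nearly all of them are false. Two examples with binary ratings and $\theta_1=\dots=\theta_m=1/2$ show that exclusivity alone is not enough.

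First, anchoring cannot be omitted. Report the interval $\{1\}$ with probability $\delta/4$, and otherwise a Hoeffding interval with error $\delta/2$. This is an equal-tailed interval with error $\delta$. With $m=\lceil4/\delta\rceil$ and $n$ large, it certifies a false winner with probability about $1/e$.

Second, valid pairwise \emph{tests} do not have the property. Let $4$ divide $n$, and declare $\theta_i>\theta_j$ when item $i$ has exactly $3n/4$ ones and item $j$ has at most $3n/4-2$. This test has level $O(n^{-1/2})$, and it rejects only when the sets $\cF(S)$ of the two items are separated. Let $\pi$ be the probability of exactly $3n/4$ ones. The probability of at least $3n/4-1$ ones is at most $5\pi$. With $m=\lceil1/\pi\rceil$, some item therefore beats all the others with probability at least $m\pi(1-5\pi)^{m-1}\to e^{-5}$, although the level tends to zero.

What anchored confidence sets have in addition is a bound of the form
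\begin{equation}\label{eq:ratio}
P^n(\C\subseteq\Gamma)\leq\rho\,P^n(\C\cap\Gamma\neq\emptyset)\qquad\text{whenever }\cF(P)\notin\Gamma,
\end{equation}
with $\rho$ of order $\delta$. Coverage at $P$ alone gives only $P^n(\C\subseteq\Gamma)\leq\delta$. The additional factor comes from coverage at other distributions, namely those on the boundary of $\cF^{-1}(\Gamma)$.

\section{Results}\label{sec:results}

We state the single-item inequalities for two events. Informally, $A$ says that a set $E\subseteq\cS_k$ is certified and $B$ says that it is not ruled out. Call $(A,B)$ an \emph{$(\alpha,\beta)$-pair for $E$} if
\begin{enumerate}
\item[(i)] $Q^n(A)\leq\alpha$ for all $Q\notin E$;
\item[(ii)] $Q^n(B)\geq1-\beta$ for all $Q\in E$;
\item[(iii)] $S\subseteq E$ whenever $A$ occurs.
\end{enumerate}
If $\C$ is an anchored confidence set with error $\delta$, then $\{\C\subseteq\Gamma\}$ and $\{\C\cap\Gamma\neq\emptyset\}$ form a $(\delta,\delta)$-pair for $\cF^{-1}(\Gamma)$.

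By continuity, the bounds in (i) and (ii) both hold at every boundary point of $E$. Conditions (i)--(iii) are also preserved under restriction to a face of the simplex. In the proofs we may therefore assume that the true distribution $P$ has full support.

For distributions $P$ and $Q$ with full support, define
\begin{equation}\label{eq:z}
z(Q)=e^{-(n+1)\KL(Q,P)}\min_{j\in[k]}\frac{Q(j)}{P(j)}.
\end{equation}
Both inequalities use the following change of measure, proved in Appendix~\ref{app:lemma}. It loses no factor depending on $n$ or $k$.

\begin{lemma}\label{lem:change}
If $\beta\leq1/13$ and $Q^n(B)\geq1-\beta$, then $P^n(B)\geq(1-2\beta)\,z(Q)$.
\end{lemma}

\subsection{A relative Sanov inequality}

\begin{theorem}\label{thm:sanov}
Let $E$ be any subset of $\cS_k$, and let $(A,B)$ be an $(\alpha,\beta)$-pair for $E$ with $\beta\leq1/20$. Then for every $P\notin E$,
\[
P^n(A)\leq e^{10k}\,\alpha\,P^n(B).
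\]
\end{theorem}

The proof is in Appendix~\ref{app:sanov}. The idea is to join each sample in $A$ to $P$ by a segment and to record where the segment crosses the boundary of $E$. We group the crossing points into cells and choose one representative $Q$ in each cell. Up to factors that can be summed, the cell contributes at most $\alpha z(Q)$ to $P^n(A)$, while samples near $Q$ contribute at least $z(Q)$ to $P^n(B)$.

In terms of thresholds, the constant adds $10k$ to $\log(1/\delta)$. This is the order of the dimension term that the Sanov ball already carries. We have not optimized the number $10$, but exponential growth is unavoidable.

\begin{proposition}\label{prop:sharp}
For all sufficiently large $k$, the constant $e^{10k}$ in Theorem~\ref{thm:sanov} cannot be replaced by $e^{k/8}/3$.
\end{proposition}

\begin{proof}
Fix a large $k$ and let $n\to\infty$. Let $P$ be uniform, put $\|v\|^2=nk\sum_jv_j^2$, and take $E=\{Q:\|Q-P\|^2>2k\}$. Let $A$ be the event that $S\subseteq E$ and an independent coin of probability $\alpha=e^{-k/8}$ comes up heads. Let $B=A\cup\{T>5k/2\}$, where $T=\|\hat P_n-P\|^2$. Conditions (i) and (iii) are clear.

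Along any sequence $Q_n\in E$ there is a subsequence on which $T$ either diverges in probability or tends to a noncentral $\chi^2_{k-1}$ law with parameter $\Lambda\geq2k$. That law has mean $k-1+\Lambda$ and variance $2(k-1)+4\Lambda$. By Chebyshev's inequality it gives $[0,5k/2]$ probability $O(1/k)$. So (ii) holds with $\beta=1/20$ for large $n$.

Let $f$ be the central $\chi^2_{k-1}$ density. For $t\geq2k$ we have $f(t+k/2)/f(t)\leq(5/4)^{k/2}e^{-k/4}\leq\alpha$. The diameter of $S$ in our norm tends to zero, so
\[
\lim_n P^n(T>5k/2)=\int_{2k}^\infty f(t+k/2)\,dt\leq\alpha\int_{2k}^\infty f(t)\,dt=\lim_nP^n(A).
\]
Hence $\liminf_nP^n(A)/P^n(B)\geq1/2$.
\end{proof}

\subsection{A relative Csisz\'ar inequality}

For convex sets, Csisz\'ar's inequality \cite{Cs84} states that $P^n(\hat P_n\in E)\leq\exp(-n\inf_{Q\in E}\KL(Q,P))$, with no prefactor. Convexity has the same effect here.

\begin{theorem}\label{thm:csiszar}
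Let $E$ be a convex subset of $\cS_k$, and let $(A,B)$ be an $(\alpha,\beta)$-pair for $E$ with $\beta\leq1/13$. Then for every $P\notin E$,
\[
P^n(A)\leq\frac{\alpha}{1-2\beta}\,P^n(B).
\]
\end{theorem}

\begin{proof}
Assume that $P$ has full support and that $A$ is nonempty. By (iii), $E$ contains a distribution with full support. As in \cite{Cs75,Cs84}, let $Q_*$ minimize $\KL(\cdot,P)$ over the closure of $E$. Then $Q_*$ has full support, since otherwise the derivative of the divergence toward that distribution would be $-\infty$. With $\ell=\log(Q_*/P)$, the first-order optimality condition reads
\begin{equation}\label{eq:halfspace}
\sum_jQ(j)\ell(j)\geq\KL(Q_*,P)\qquad\text{for all }Q\in E.
\end{equation}
Either $Q_*=P\notin E$, or the points strictly between $P$ and $Q_*$ have smaller divergence and so lie outside $E$. In both cases $Q_*$ is a boundary point of $E$. Thus $Q_*^n(A)\leq\alpha$ and $Q_*^n(B)\geq1-\beta$.

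On $A$, apply \eqref{eq:halfspace} to the point of $S$ whose additional rating minimizes $\ell$. This gives
\[
\sum_{i=1}^n\ell(X_i)+\min_j\ell(j)\geq(n+1)\KL(Q_*,P),
\]
which says that $dP^n/dQ_*^n\leq z(Q_*)$ on $A$. Hence $P^n(A)\leq\alpha z(Q_*)$. Lemma~\ref{lem:change} gives $P^n(B)\geq(1-2\beta)z(Q_*)$.
\end{proof}

Call a real functional \emph{quasi-linear} if all the sets $\{\cF\geq t\}$ and $\{\cF\leq t\}$ are convex. Means and quantiles are quasi-linear. For such functionals Theorem~\ref{thm:csiszar} yields \eqref{eq:ratio} for every $\Gamma$, convex or not.

\begin{proposition}\label{prop:interval}
Let $\cF$ be quasi-linear, and let $\C=[L,U]$ be an anchored equal-tailed interval with error $\delta\leq2/13$. For every $P$ and every $\Gamma\subseteq\R$,
\[
P^n\big(\C\subseteq\Gamma,\ L>\cF(P)\big)\leq\frac{\delta}{2-3\delta}\,P^n(\C\cap\Gamma\neq\emptyset).
\]
The same holds with $U<\cF(P)$ in place of $L>\cF(P)$. Consequently \eqref{eq:ratio} holds with $\rho=2\delta/(2-3\delta)$.
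\end{proposition}

\begin{proof}
Suppose the event on the left is nonempty, and let $t$ be the smallest value of $L$ on it. Then $t\in\Gamma$ and $t>\cF(P)$. The events $\{L\geq t\}$ and $\{U\geq t\}$ form a $(\delta/2,\delta/2)$-pair for the convex set $\{\cF\geq t\}$. By Theorem~\ref{thm:csiszar},
\[
P^n(L\geq t)\leq\frac{\delta}{2-2\delta}\,P^n(U\geq t)\leq\frac{\delta}{2-2\delta}\big(P^n(L\geq t)+P^n(t\in\C)\big).
\]
Rearranging proves the first bound. The second follows by considering $-\cF$, and their sum gives \eqref{eq:ratio}.
\end{proof}

\subsection{Many items}

\begin{theorem}\label{thm:main}
Let $\C_1,\dots,\C_m$ be anchored confidence sets with error $\delta$, computed from independent samples. Fix any family of claims of order $d$ and width $r$, and let $\varepsilon$ be the probability that some false claim in the family is certified. The following bounds hold for all $m$, all sample sizes and all $P_1,\dots,P_m$.
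\begin{enumerate}
\item[(a)] For any $\cF$ and any such confidence sets, $\varepsilon\leq e^{10k}\,d\,r\,\delta$.
\item[(b)] If $\cF$ is quasi-linear, the $\C_i$ are equal-tailed intervals and $\delta\leq2/13$, then
\[
\varepsilon\leq\frac{d\,r\,\delta}{1-3\delta/2}.
\]
\item[(c)] If, in the setting of (b), every claim is a conjunction of comparisons, then
\[
\varepsilon\leq\frac{r\,\delta}{1-3\delta/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For each of the finitely many outcomes on which a false claim is certified, choose one such claim. Let $\mathcal G$ consist of the chosen claims that are maximal under inclusion among them. Every member of $\mathcal G$ is false, and on every bad outcome some member is certified. No point of $\Theta^m$ lies in more than $r$ members.

For each $H\in\mathcal G$, fix one of its conditions that $\theta$ violates. List the items in that condition as $i_1(H),\dots,i_d(H)$, with repetitions if necessary. If $H$ is certified, then
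\begin{equation}\label{eq:miss}
\theta_{i_l(H)}\notin\C_{i_l(H)}
\end{equation}
for some $l$. Otherwise the product of the confidence sets would contain a point that agrees with $\theta$ on these items, and that point is not in $H$.

Fix $l$. For each item $i$ define
\[
\Gamma_i=\big\{t\neq\theta_i:\ \C_1\times\dots\times\C_{i-1}\times\{t\}\times\C_{i+1}\times\dots\times\C_m\subseteq H\text{ for some }H\in\mathcal G\text{ with }i_l(H)=i\big\}.
\]
This set depends only on the samples of the other items. If $H$ is certified and \eqref{eq:miss} holds for this $l$, then $\C_i\subseteq\Gamma_i$ for $i=i_l(H)$.

The key observation is that \emph{at most $r$ items satisfy $\C_i\cap\Gamma_i\neq\emptyset$}. To see this, choose $t_i\in\C_i\cap\Gamma_i$ for each such item and any $t_j\in\C_j$ for the others. For each such $i$, the point $(t_1,\dots,t_m)$ lies in a claim $H\in\mathcal G$ with $i_l(H)=i$. These claims are distinct, so there are at most $r$ of them.

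If \eqref{eq:ratio} holds for every item, we can apply it conditionally on the other samples and obtain
\begin{equation}\label{eq:sum}
\sum_{i=1}^m\Pr(\C_i\subseteq\Gamma_i)\leq\rho\sum_{i=1}^m\Pr(\C_i\cap\Gamma_i\neq\emptyset)\leq\rho\,r.
\end{equation}
Summing over $l$ gives $\varepsilon\leq\rho\,d\,r$. Part (a) follows from Theorem~\ref{thm:sanov}, being trivial when $\delta>1/20$. Part (b) follows from Proposition~\ref{prop:interval}.

For (c), write $\C_i=[L_i,U_i]$. If the comparison $\theta_a-\theta_b>\gamma$ is false but holds throughout the intervals, then $L_a>\theta_a$ or $U_b<\theta_b$. Take $i_1(H)=a$ and $i_2(H)=b$, leaving one of them undefined if the comparison involves a single item. For $l=1$ we then need only the events $\{\C_i\subseteq\Gamma_i,\ L_i>\theta_i\}$, and for $l=2$ only the events $\{\C_i\subseteq\Gamma_i,\ U_i<\theta_i\}$. By Proposition~\ref{prop:interval} and the argument for \eqref{eq:sum}, each value of $l$ contributes at most $r\delta/(2-3\delta)$.
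\end{proof}

The factor $dr$ is the right one. Take $r$ disjoint blocks of $d$ items. For each block, consider the claim that its parameter vector differs from a specified vector, which happens to be the true one. If each interval misses with probability $\delta'\leq\delta$, then $\varepsilon=1-(1-\delta')^{dr}$. For nearly exact intervals this matches (b) to first order in $\delta$.

\subsection{A data-driven union bound}

Nowak and T\'anczos \cite{NT} proposed letting the data decide how a confidence budget is divided. Theorem~\ref{thm:csiszar} shows that this can be done across items: a lower bound needs to pay only for the rivals whose upper bounds reach it. Here we assume only that the sets $\{\cF>t\}$ are convex. This includes the variance and the entropy, as well as means and quantiles.

\begin{proposition}\label{prop:data}
Let $L_i\leq\inf\cF(S_i)$ be lower confidence bounds with error $\alpha$, where $S_i$ is the small simplex of item $i$. Let $U_i$ be upper confidence bounds with error $\beta\leq1/13$. For each $r\geq1$,
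\[
\Pr\big(\exists i:\ L_i>\theta_i\text{ and fewer than $r$ items $j\neq i$ have }U_j\geq L_i\big)\leq\frac{r\alpha}{1-2\beta}.
\]
\end{proposition}

\begin{proof}
Let $T_i$ be the $r$th largest of the $U_j$ with $j\neq i$, or $-\infty$ if $r\geq m$. The event for item $i$ is $\{L_i>t\}$, where $t=\max(\theta_i,T_i)$. Given the other samples, $\{L_i>t\}$ and $\{U_i>t\}$ form an $(\alpha,\beta)$-pair for $\{\cF>t\}$, a convex set that misses $P_i$. By Theorem~\ref{thm:csiszar} the event has probability at most $\alpha(1-2\beta)^{-1}\Pr(U_i>T_i)$. At most $r$ items can satisfy $U_i>T_i$, so summing over $i$ proves the claim.
\end{proof}

To let the data choose $r$, apply this with $r=2^h$ and error $\alpha_h=\alpha/(2^h(h+1)(h+2))$ for $h=0,1,\dots$. With probability at least $1-\alpha/(1-2\beta)$, simultaneously for all items and all $h$, every bound with error $\alpha_h$ that is reached by fewer than $2^h$ rivals is correct. A clear leader thus pays a constant factor, whatever the number of items.

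\section{Sample Size Comparisons}\label{sec:samples}

We next show that uncorrected intervals use the smallest possible number of ratings, to first order, in the basic problem with many items. Let $\cF$ be the mean. Item $1$ has distribution $Q$ and the other $m-1$ items have distribution $P$. Both have full support, and $\mu=\cF(P)<\nu=\cF(Q)$. For $t\in[\mu,\nu]$ define the continuous functions
\[
D(t)=\min\{\KL(R,P):\cF(R)\geq t\},\qquad K(t)=\min\{\KL(Q,R):\cF(R)\leq t\}.
\]
The first increases from zero and the second decreases to zero. Let $t_0\in(\mu,\nu)$ be the point where they meet.

\begin{proposition}\label{prop:samples}
Fix $\delta$, give each item $n=\lceil c\log m\rceil$ ratings, and let $m\to\infty$.
\begin{enumerate}
\item[(a)] If $c>1/D(\nu)$, then any anchored intervals whose maximal width tends to zero certify item $1$ as the best with probability tending to one.
\item[(b)] If $c<1/D(\nu)$, then any procedure that names a wrong winner with probability at most $\delta$ on every instance names item $1$ with probability at most $\delta+o(1)$.
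\item[(c)] If $c<1/D(t_0)$, then anchored intervals whose lower endpoints have error $\delta/(m-1)$ certify item $1$ with probability tending to zero. Moreover, $D(\nu)/D(t_0)\to4$ as $Q\to P$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Choose $t<\nu$ with $cD(t)>1$. By Csisz\'ar's inequality, the probability that some rival has sample mean at least $t$ is at most $me^{-nD(t)}\to0$. The sample mean of item $1$ tends to $\nu$, and each interval contains its sample mean.

(b) Choose $R$ and $\gamma$ with $\cF(R)>\nu$ and $c\KL(R,P)<\gamma<1$. For $j\geq2$, let $\Lambda_j$ be the likelihood ratio $dR^n/dP^n$ of sample $j$, replaced by zero when it exceeds $m^\gamma$. By the law of large numbers under $R$, $\E\Lambda_j\to1$. Also $\Var\Lambda_j\leq m^\gamma$, so the average of the $\Lambda_j$ tends to $1$ in $L^2$. Let $G$ be the event that item $1$ is named. Then $\E[\Lambda_j\1_G]\leq\delta$, because $G$ is an error when item $j$ has distribution $R$. Averaging over $j$ proves (b).

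(c) Let $R$ attain $K(t_0)$, and choose $\gamma$ with $cK(t_0)<\gamma<1$. Then
\[
Q^n(L_1>t_0)\leq m^\gamma\frac{\delta}{m-1}+Q^n\big(dQ^n/dR^n>m^\gamma\big)\to0.
\]
By Cram\'er's theorem each rival has sample mean above $t_0$ with probability $m^{-cD(t_0)+o(1)}$. So with probability tending to one some rival does, and its interval is not below that of item $1$.

Finally, let $\sigma^2$ be the variance under $P$. Near $P$ the divergence is asymptotic to half the $\chi^2$ distance. Minimizing the latter, as in \cite{NT}, gives $D(t)\sim(t-\mu)^2/(2\sigma^2)$ and $K(t)\sim(\nu-t)^2/(2\sigma^2)$ as $Q\to P$, uniformly in $t\in(\mu,\nu)$. Hence $t_0-\mu\sim(\nu-\mu)/2$.
\end{proof}

Part (a) applies to the standard uncorrected intervals, and Theorem~\ref{thm:main} controls their error. For close distributions, correcting even the lower endpoints alone asymptotically costs at least four times as many ratings, whichever interval is used.

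\section{Conclusion}\label{sec:conclusion}

A confidence set that is valid over the whole simplex, and contains the estimates that one more rating could produce, satisfies a relative error bound in addition to its nominal one. As a result the price of multiplicity is set by the order and width of the claims, and not by the number of items. Our arguments use independent samples of fixed sizes, so they do not cover raters who score several items in a correlated way, or adaptive sampling. The constant in Theorem~\ref{thm:sanov} is also too large for routine use. It would be useful to find its true value for particular nonlinear functionals and particular regions.

\begin{thebibliography}{99}\small

\bibitem{Cs75} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3 (1975).

\bibitem{Cs84} I.~Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12 (1984).

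\bibitem{deHeide} R.~de Heide. Where does the union bound go? Best-arm identification and strong FWER control. arXiv:2608.19903, 2026.

\bibitem{Feige} U.~Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. \emph{SIAM J. Comput.} 35 (2006).

\bibitem{FS} H.~Finner and K.~Strassburger. The partitioning principle: a powerful tool in multiple decision theory. \emph{Ann. Statist.} 30 (2002).

\bibitem{GFH} J.~Goldwasser, W.~Fithian and G.~Hooker. Gaussian rank verification. arXiv:2501.14142, 2025.

\bibitem{GM} S.~Gutmann and Z.~Maymin. Is the selected population the best? \emph{Ann. Statist.} 15 (1987).

\bibitem{HF} K.~Hung and W.~Fithian. Rank verification for exponential families. \emph{Ann. Statist.} 47 (2019).

\bibitem{KR} I.~Kim and A.~Ramdas. Locally minimax optimal and dimension-agnostic discrete argmin inference. Preprint, 2025.

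\bibitem{MTN} M.~Malloy, A.~Tripathy and R.~Nowak. Optimal confidence regions for the multinomial parameter. Preprint, 2020.

\bibitem{Ming} J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang and I.~Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

\bibitem{NW} Z.~Nie and J.~Wei. On Feige's conjecture. arXiv:2607.24528, 2026.

\bibitem{NT} R.~Nowak and E.~T\'anczos. Tighter confidence intervals for rating systems. arXiv:1912.03528, 2019.

\bibitem{SB} J.~Sadowsky and J.~Bucklew. On large deviations theory and asymptotically efficient Monte Carlo estimation. \emph{IEEE Trans. Inform. Theory} 36 (1990).

\bibitem{SJR} M.~Simchowitz, K.~Jamieson and B.~Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. \emph{COLT}, 2017.

\bibitem{SoodP} A.~Sood. Selective inference is easier with $p$-values. arXiv:2411.13764, 2024.

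\bibitem{SoodRank} A.~Sood. Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv:2503.01065, 2025.

\bibitem{TNM} E.~T\'anczos, R.~Nowak and B.~Mankoff. A KL-LUCB algorithm for large-scale crowdsourcing. \emph{NeurIPS}, 2017.

\bibitem{VT} N.~Vlassis and P.~Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

\bibitem{WR} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B} 86 (2024).

\bibitem{ZSS} Q.~Zhao, D.~Small and W.~Su. Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. \emph{J. Amer. Statist. Assoc.} 114 (2019).

\bibitem{ZF} T.~Zrnic and W.~Fithian. A flexible defense against the winner's curse. Preprint, 2024.

\end{thebibliography}

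\appendix

\section{Proof of Lemma~\ref{lem:change}}\label{app:lemma}

All expectations in this appendix are under $Q$. Put $\ell=\log(Q/P)$ and $Y_i=\ell(X_i)-\min\ell$. The $Y_i$ are nonnegative with mean $\tau=\KL(Q,P)-\min\ell$, and
\[
\frac{dP^n}{dQ^n}=z(Q)\,W,\qquad W=\exp\Big((n+1)\tau-\sum_{i=1}^nY_i\Big).
\]
We must show that $\E[W\1_B]\geq1-2\beta$. The allowance of one extra mean is the same as in Feige's inequality \cite{Feige,NW}, which bounds the probability of $\{W\geq1\}$ from below. We need a constant close to one, and give a direct argument. The case $\tau=0$ is trivial, so let $\tau>0$.

We begin with a variance bound. For $s\geq0$ let
\[
\varphi(s)=\log\E e^{s(\tau-Y_1)},\qquad M(s)=\E W^s=e^{s\tau+n\varphi(s)}.
\]
The function $\varphi$ is convex with $\varphi(0)=\varphi'(0)=0$, so $M$ increases from $1$ to $\infty$. Define $s_0$ by $M(s_0)=3/2$.

Let $\E_s$ denote expectation after tilting by $e^{-sY_1}$, and let $\tau_s=\E_sY_1\leq\tau$. Since $Y_1\geq0$,
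\[
\varphi'''(s)=\E_s(\tau_s-Y_1)^3\leq\tau\,\E_s(\tau_s-Y_1)^2=\tau\varphi''(s).
\]
Therefore $\varphi''(2v)\leq e^{\tau v}\varphi''(v)$, and
\[
\varphi(2s)=4\int_0^s(s-v)\varphi''(2v)\,dv\leq4e^{\tau s}\varphi(s).
\]
Let $s\leq s_0$, and put $x=s\tau$ and $y=n\varphi(s)$. Then $x+y\leq\log(3/2)\leq1/2$, so $2y(e^x-1)\leq(1-x)(e^x-1)\leq x$. It follows that $\log M(2s)\leq2x+4e^xy\leq4(x+y)$. Writing $M=M(s)$, we conclude that
\[
\Var(W^s)\leq M^2u^2,\qquad\text{where }u=\sqrt{M^2-1}\leq\sqrt5/2.
\]

Now let $b=Q^n(B)$, $\kappa=(1-b)/b\leq1/12$ and $g(s)=\E[W^s\1_B]$. Applying the Cauchy--Schwarz inequality to the covariance of $W^s$ and $\1_B$ gives, for $s\leq s_0$,
\[
g(s)\geq bM-\sqrt{b(1-b)}\,Mu=bM(1-\sqrt\kappa\,u).
\]
Here $\sqrt\kappa\,u\leq\sqrt{5/48}\leq1/3$ and $M-1=u^2/(M+1)\geq2u^2/5$. Hence
\[
M(1-\sqrt\kappa\,u)\geq1-\sqrt\kappa\,u+\tfrac4{15}u^2\geq1-\sqrt\kappa\,u+\tfrac14u^2\geq1-\kappa.
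\]
So $g(s)\geq b(1-\kappa)=2b-1\geq1-2\beta$ on $[0,s_0]$.

At $s_0$ the same bound gives $g(s_0)\geq b\cdot\frac32\cdot\frac23=g(0)$. Since $g$ is convex, $g(s)\geq g(0)=b$ for all $s\geq s_0$. Thus $g\geq1-2\beta$ on $[0,\infty)$, and in particular at $s=1$. \qed

\section{Proof of Theorem~\ref{thm:sanov}}\label{app:sanov}

Assume that $P$ has full support; passing to a face only decreases $k$. Covering a nonconvex set by several tilted distributions is a familiar device in importance sampling \cite{SB}. Here the same distributions must also give a lower bound, and all losses must be free of $n$.

\paragraph{Sets close to $P$.}
Suppose that some $Q$ in the closure of $E$ has $(n+1)\KL(Q,P)\leq k$. The data processing inequality gives
\[
(1-\beta)\log\frac1{P^n(B)}\leq k+\log2,
\]
so $P^n(B)\geq e^{-2k}$. Since $P^n(A)\leq\alpha$, the theorem follows. From now on we assume that $(n+1)\KL(Q,P)>k$ on the closure of $E$.

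\paragraph{A boundary point for each sample.}
Put $p=(n+1)P$. Let $x=n\hat P_n$ be the count vector of an outcome in $A$. Choose $\gamma>0$ so that the numbers $y_j=\max(x_j,\gamma p_j)$ sum to $n+1$. Then $y/(n+1)\in S\subseteq E$, while $P\notin E$. So there is an $s\in[0,1]$ for which
\[
\lambda=(1-s)p+sy,\qquad Q_x=\lambda/(n+1)
\]
defines a boundary point $Q_x$ of $E$. It has full support, and $s>0$ by our assumption.

Let $\ell_j=\log(\lambda_j/p_j)$, which is increasing in $y_j/p_j$. The probability vector $y-x$ is supported where $y_j/p_j$ takes its minimum value $\gamma$. Hence $\sum_jx_j\ell_j=\sum_jy_j\ell_j-\min_j\ell_j$. Also $\sum_j\lambda_j\ell_j=(n+1)\KL(Q_x,P)$. On outcomes with counts $x$ we therefore have
\begin{equation}\label{eq:G}
\frac{dP^n}{dQ_x^n}=z(Q_x)\,e^{-G},\qquad G=\sum_j(y_j-\lambda_j)\ell_j.
\end{equation}

We need two lower bounds on $G$. First, $y-\lambda=(1/s-1)(\lambda-p)$ and $\sum_jp_j\ell_j\leq0$, so
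\begin{equation}\label{eq:G1}
G\geq(1/s-1)\sum_j\lambda_j\ell_j\geq(1/s-1)\,k.
\end{equation}
Second, let $v_j=s|y_j-\lambda_j|/\lambda_j$. Then $v_j\leq1$, because $sy_j\leq\lambda_j$. Moreover $|p_j/\lambda_j-1|=s|y_j-p_j|/\lambda_j\geq v_j$, so $|\ell_j|\geq\log(1+v_j)\geq v_j/2$. Every term of $G$ is nonnegative, and hence
\begin{equation}\label{eq:G2}
G\geq\frac12\sum_jt_j^2,\qquad t_j=\frac{\sqrt s\,|y_j-\lambda_j|}{\sqrt{\lambda_j}}.
\end{equation}

\paragraph{Grouping the boundary points.}
Give $x$ the level $h\geq1$ for which $4^{-h}<s\leq4^{1-h}$. For each $h$, tile $\R^k$ by half-open cubes of side $2^{-h-1}$. Put two count vectors of level $h$ in the same class if their vectors $(\sqrt{\lambda_1},\dots,\sqrt{\lambda_k})$ lie in the same cube. As the representative of a class, choose a point $Q_x$ from it with the largest value of $z(Q_x)$. Let $\mathcal N_h$ be the set of representatives of level $h$.

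\paragraph{Upper bound for $A$.}
Let $Q'=\lambda'/(n+1)$ represent the class of $x$. Write $\sqrt{\lambda_j'}=\sqrt{\lambda_j}+e_j$, so that $|e_j|\leq\sqrt s/2$. If $x_j\geq1$, then $\lambda_j\geq sx_j\geq s$ and $|e_j|/\sqrt{\lambda_j}\leq1/2$. Using $\sum_j\lambda_j'=\sum_j\lambda_j$ and the inequality $-\log(1+w)\leq-w+w^2$ for $|w|\leq1/2$, we get
\begin{align*}
\log\frac{dQ_x^n}{d(Q')^n}
&=\sum_j\Big(x_j\log\frac{\lambda_j}{\lambda_j'}+\lambda_j'-\lambda_j\Big)\\
&\leq\sum_j\Big(2e_j\frac{\lambda_j-x_j}{\sqrt{\lambda_j}}+e_j^2\Big(1+\frac{2x_j}{\lambda_j}\Big)\Big)
\leq\sum_j\Big(\frac{\sqrt s\,|x_j-\lambda_j|}{\sqrt{\lambda_j}}+\frac34\Big).
\end{align*}
Now $0\leq y_j-x_j\leq\min(1,y_j)\leq\sqrt{y_j}\leq\sqrt{\lambda_j/s}$. So the $j$th term of the last sum is at most $t_j+7/4\leq t_j^2/4+3$. By \eqref{eq:G2}, the sum is at most $G/2+3k$. Together with \eqref{eq:G}, \eqref{eq:G1} and $z(Q_x)\leq z(Q')$, this shows that
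\[
\frac{dP^n}{d(Q')^n}\leq z(Q')\,a_h^k,\qquad a_h=\exp\Big(3-\frac{4^{h-1}-1}2\Big),
\]
on every outcome whose counts belong to the class. Since $Q'$ is a boundary point, $(Q')^n(A)\leq\alpha$. Summing over the classes,
\begin{equation}\label{eq:upper}
P^n(A)\leq\alpha\sum_{h\geq1}a_h^k\sum_{Q'\in\mathcal N_h}z(Q').
\end{equation}

\paragraph{Lower bound for $B$.}
For a representative $Q'$, let $V(Q')$ be the event
\[
(n+1)\sum_j\Big(\sqrt{\hat P_n(j)}-\sqrt{Q'(j)}\Big)^2\leq80k.
\]
The inequality $(\sqrt a-\sqrt b)^2\leq(a-b)^2/b$ shows that the left side has mean at most $(n+1)(k-1)/n\leq2k$ under $Q'$. By Markov's inequality, $B\cap V(Q')$ has probability at least $1-1/20-1/40$ under $Q'$. Since $3/40\leq1/13$, Lemma~\ref{lem:change} gives
\[
P^n\big(B\cap V(Q')\big)\geq z(Q')/2.
\]

Fix $h$ and an outcome. The representatives $Q'\in\mathcal N_h$ for which $V(Q')$ occurs correspond to distinct cubes that all meet one Euclidean ball of radius $\sqrt{80k}$. These cubes lie in a ball of radius $(\sqrt{80}+1/4)\sqrt k$, whose volume is at most $\big((\sqrt{80}+1/4)\sqrt{2\pi e}\big)^k\leq40^k$. So there are at most $(80\cdot2^h)^k$ of them, and
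\begin{equation}\label{eq:lower}
\sum_{Q'\in\mathcal N_h}z(Q')\leq2\sum_{Q'\in\mathcal N_h}P^n\big(B\cap V(Q')\big)\leq2\,(80\cdot2^h)^k\,P^n(B).
\end{equation}

Finally, $\sum_{h\geq1}2^ha_h=e^3(2+4e^{-3/2}+8e^{-15/2}+\cdots)\leq3e^3$. Combining \eqref{eq:upper} and \eqref{eq:lower},
\[
P^n(A)\leq2\alpha\,P^n(B)\sum_{h\geq1}(80\cdot2^ha_h)^k\leq2\,(240e^3)^k\,\alpha\,P^n(B)\leq e^{10k}\,\alpha\,P^n(B).
\]
This completes the proof. \qed

\end{document}
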